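# Squaring a Matrix Can Take Less Communication than Multiplying Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the communication needed to square an $N\times N$ matrix with the classical three nested loops, for a general matrix (SQ) and for a symmetric one (SYSQ). These kernels are special cases of matrix multiplication (GEMM) and of the symmetric rank-$k$ update (SYRK), whose optimal leading constants are known. We show that squaring can beat these constants.

On $P$ nodes with balanced work and sufficient local memory, the optimal volume per node is asymptotically $2N^2/P^{2/3}$ for SQ and $N^2/P^{2/3}$ for SYSQ. Both values are two thirds of the optima for GEMM and SYRK.

With a fast memory of size $S$, we give schedules that asymptotically perform $19/21$ of the loads required by GEMM and SYRK. Among *streaming* schedules, in which almost all loaded entries are evicted quickly, the best ratio is exactly $2\sqrt2/3>19/21$. Streaming, which is optimal for GEMM, SYRK and Cholesky, therefore does not minimize loads for squaring. The saved loads must be paid for with stores: if a store costs at least six loads, the GEMM and SYRK constants are optimal for squaring among all classical schedules. The exact sequential constant for cheaper stores remains open.

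## 1 Introduction

Matrix squaring is the basic step in the computation of matrix powers and exponentials. Its symmetric version is the main kernel of density matrix purification. It is usually performed by a call to GEMM or SYRK, and we ask whether this choice is communication-optimal.

We consider two standard machines. The first has a fast memory of size $S$ and an unbounded slow memory. The second has $P$ nodes that exchange words through a network. In both cases the operations are those of the classical algorithm, and only their schedule varies.

For $N\times N$ matrices, the optimal costs of GEMM are $2N^3/\sqrt S$ loads [2] and $3N^2/P^{2/3}$ words per node [3], up to lower order terms. Beaumont, Eyraud-Dubois, Langou and Vérité [1] showed that SYRK benefits from the two occurrences of its input. Their triangle block algorithm TBS performs $N^3/\sqrt{2S}$ loads, which matches their lower bound. The parallel optimum for SYRK is $\frac32N^2/P^{2/3}$ [4]. The conclusion of [1] raises the question of other kernels in which an input occurs more than once.

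Squaring is the simplest such kernel, and it offers a different kind of reuse. In TBS, one input entry serves many entries of a resident block of the output. In $C\mathrel{+}=A^2$, a loaded entry of $A$ can serve a resident block of $C$ and a resident block of $A$ together. This works even when $A$ has no symmetry. The bounds of [1–4] do not cover this reuse, since they treat all input entries as distinct data.

After reviewing related works in Section 2 and the models in Section 3, we present four contributions:

- a sharp bound on the number of squaring operations that can be performed on a given number of entries, and a matching balanced parallel algorithm with sufficient memory (Sections 4.1 and 5.1);
- the optimal number of loads among streaming schedules, a class that contains the optimal algorithms of [1, 2] (Sections 4.2 and 5.3);
- a sliding band schedule that asymptotically performs fewer loads than every streaming schedule (Section 5.4);
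- a tight lower bound for all schedules when a store costs at least six loads (Section 4.3).

The table gives the leading constants. The GEMM and SYRK columns are known. A single value denotes matching upper and lower bounds.

| Cost | GEMM | SQ | SYRK | SYSQ |
|---|---|---|---|---|
| Words per node, in units of $N^2/P^{2/3}$ | $3$ | $2$ | $3/2$ | $1$ |
| Loads of streaming schedules, in units of $N^3/\sqrt S$ | $2$ | $\frac{4\sqrt2}{3}\approx1.886$ | $\frac1{\sqrt2}\approx0.707$ | $\frac23$ |
| Loads of arbitrary schedules, same units | $2$ | $\frac{4\sqrt2}{3\sqrt3}$ to $\frac{38}{21}\approx1.810$ | $\frac1{\sqrt2}$ | $\frac{2}{3\sqrt3}$ to $\frac{19}{21\sqrt2}\approx0.640$ |
| Loads $+\,\omega\,\cdot$ stores, fixed $\omega\ge6$, same units | $2$ | $2$ | $\frac1{\sqrt2}$ | $\frac1{\sqrt2}$ |

We do not close the gap in the third row. Our out-of-core schedules reduce loads, which is the quantity bounded in [1, 2, 5], but they do not reduce the sum of loads and stores. They also rely on an asymptotic packing theorem and are not intended for practical sizes. The parallel algorithm is explicit, and its gain counts every transferred word.

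## 2 Related Works

### 2.1 Two-level sequential model

Hong and Kung [7] introduced the method of cutting a schedule into segments and bounding the work of each one. Irony, Toledo and Tiskin [8] combined it with the Loomis–Whitney inequality. Ballard et al. [9] extended it to a class of kernels whose operands may overlap, which gives the order $N^3/\sqrt S$ for squaring. Smith et al. [2] obtained the tight constant for GEMM under the explicit assumption that the three matrices are distinct.

Triangle blocks and the tight constants for SYRK and Cholesky are due to Beaumont et al. [1]. Al Daas et al. [5] extended these results to SYR2K and SYMM. All the matching algorithms keep a block in fast memory and stream the other operands past it. Carson et al. [10] study algorithms for machines on which stores are more expensive than loads.

We know of no earlier work on the leading constants of squaring. For the loads of SQ, the Loomis–Whitney argument gives the lower bound $1$, and GEMM gives the upper bound $2$.

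### 2.2 Parallel model

Al Daas et al. determined the memory-independent constants of GEMM [3] and SYRK [4]. For SQ, the argument of [3] gives a lower bound of $3/2^{2/3}\approx1.89$, and GEMM gives the upper bound $3$. We show that neither is tight.

Giving each node a subset of indices, so that every triple is covered, is a known approach to triangle counting [11]. Al Daas et al. [6] use spherical Steiner systems for this purpose in a symmetric tensor computation. Our parallel algorithm uses the same systems.

### 2.3 Combinatorial tools

Theorem 4.1 is a directed, two-coloured version of the Kruskal–Katona bound on the number of triangles. Chao and Yu [12] prove a related bound for rainbow triangles. Our proof charges each edge mostly to its endpoint of lower degree, an idea that goes back to Chiba and Nishizeki [13]. Sweeping band matrices along the diagonal is familiar from systolic arrays [14]. To assemble such sweeps into a dense computation, we use the Rödl–Pippenger packing theorem [15, 16].

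## 3 Assumptions and Methodology

### 3.1 Kernels and machines

We write $[N]=\{1,\dots,N\}$. The kernel SQ consists of the operations $(i,k,j)\in[N]^3$:
$$C_{ij}\mathrel{+}=A_{ik}A_{kj}.$$
We call $A_{ik}$ the *left factor* and $A_{kj}$ the *right factor*. In SYSQ, both matrices are symmetric and have one entry per unordered pair of indices. There is one operation $(\{i,j\},k)$ for each $i\ge j$ and each $k$. In both kernels, each operation is executed once, in any order.

In the **sequential model**, the fast memory holds at most $S$ entries and is empty at the start and at the end. An operation needs its operands in fast memory. An updated entry of $C$ must be stored when it is evicted. We denote the numbers of loads and stores by $Q$ and $W$. A load of an entry of $C$ that is evicted without an update can be deleted. In lower bounds involving $W$, we may therefore assume that there are at most $W$ loads of entries of $C$. Asymptotic statements refer to $S\to\infty$ and $N/\sqrt S\to\infty$.

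In the **parallel model**, local memories are not bounded. Each entry initially resides on one node, its *owner*, and each entry of $C$ must end on its owner. Nodes may form partial sums, and a transferred word is an entry or a partial sum of one entry. We denote by $V$ the total number of words sent. Asymptotic statements refer to $P\to\infty$ and $N/P^{2/3}\to\infty$.

### 3.2 Streaming schedules

The following definition describes the scheme of [1, 2, 5] without restricting the shape or the content of the resident block.

**Definition 3.1.** The *lifetime* of a load is the number of loads, itself included, performed until the loaded entry is evicted. Given $\varepsilon>0$, a load is *short* if its lifetime is at most $\varepsilon S$, and *long* otherwise. A schedule is *$\varepsilon$-streaming* if it has at most $\varepsilon Q$ long loads.

In TBS, for example, the loads of the input have lifetime $O(\sqrt S)$, and there are only $O(N^2)$ other loads. So TBS is $\varepsilon$-streaming for every fixed $\varepsilon$ once $S$ and $N/\sqrt S$ are large. The constant of streaming schedules is understood as the limit for $\varepsilon\to0$.

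### 3.3 Lower bound methodology

For a set $H$ of operations, let $D(H)$ be the number of distinct entries it accesses. A *segment* is a contiguous part of a sequential schedule. If a segment has $L$ loads, its operations satisfy $D(H)\le S+L$.

The next lemma lets us prove lower bounds for SQ only, and design out-of-core schedules for SYSQ only.

**Lemma 3.2 (Doubling).** *A schedule of SYSQ yields a schedule of SQ in which the memory size, $Q$, $W$, $V$ and the work of each node are at most doubled. An $\varepsilon$-streaming schedule with memory $S$ yields a $2\varepsilon$-streaming schedule with memory $2S$.*

*Proof.* Replace each entry indexed by $\{i,j\}$ with the entries $(i,j)$ and $(j,i)$, and move them together. Replace $(\{i,j\},k)$ with $(i,k,j)$ and $(j,k,i)$. When $i=j$, keep one copy in both cases. Every operation of SQ then occurs once. All the listed quantities, and all lifetimes, are at most doubled. The number of loads does not decrease, which gives the last statement. ∎

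## 4 Lower Bounds

### 4.1 Largest subcomputation

**Theorem 4.1.** *If a set $H$ of SQ operations accesses $a$ entries of $A$ and $c$ entries of $C$, then*
$$|H|\le\frac{\sqrt c}{2}\bigl(a+\min(a,c)\bigr)\le\left(\frac{D(H)}2\right)^{3/2}.$$
*Equality holds throughout when $H=R\times R\times R$ for a set $R$ of indices.*

*Proof.* Assume $c>0$. Let $d_i$ and $d'_j$ be the numbers of accessed entries of $C$ in row $i$ and in column $j$. Give each accessed entry $C_{ij}$ a *row share* $d'_j/(d_i+d'_j)$ and a *column share* $d_i/(d_i+d'_j)$. Let $\xi_i$ be the sum of the row shares in row $i$, and $\eta_j$ the sum of the column shares in column $j$. Then $\sum_i\xi_i+\sum_j\eta_j=c$.

Set $\lambda=\sqrt c/2$. For a nonempty row $i$, with sums over its $d_i$ accessed entries, the AM–GM and Cauchy–Schwarz inequalities give
$$\xi_i\le\frac1{2\sqrt{d_i}}\sum_j\sqrt{d'_j}\le\frac12\Bigl(\sum_jd'_j\Bigr)^{1/2}\le\lambda .$$
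Likewise $\eta_j\le\lambda$.

Each operation $(i,k,j)$ charges the row share of $C_{ij}$ to its left factor and the column share to its right factor. The total charge is $|H|$. An entry $A_{uv}$ receives at most $\xi_u$ as a left factor and at most $\eta_v$ as a right factor. Hence $|H|\le2\lambda a=a\sqrt c$.

Moreover, $(\lambda-\xi_u)(\lambda-\eta_v)\ge0$ gives $\xi_u+\eta_v\le\lambda+\xi_u\eta_v/\lambda$. Summing over the accessed entries of $A$, we obtain
$$|H|\le\lambda a+\frac1\lambda\Bigl(\sum_u\xi_u\Bigr)\Bigl(\sum_v\eta_v\Bigr)\le\lambda a+\frac{c^2}{4\lambda}=\frac{\sqrt c}2(a+c).$$

This proves the first inequality. For the second, use $\sqrt c\le\sqrt{(a+c)/2}$ if $c\le a$. If $a\le c$, use $a\sqrt c=\sqrt a\sqrt{ac}\le((a+c)/2)^{3/2}$. Finally, $H=R^3$ has $a=c=|R|^2$. ∎

**Corollary 4.2.** *If no node performs more than $\beta N^3/P$ operations of SQ, then*
$$\frac VP\ge\frac{2}{\beta^{1/3}}\frac{N^2}{P^{2/3}}-\frac{2N^2}P .$$
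*If no node performs more than $\beta N^3/(2P)$ operations of SYSQ, then $V/P$ is at least half of this value.*

*Proof.* An entry of $A$ used by $r$ nodes causes at least $r-1$ transfers. So does an entry of $C$ to which $r$ nodes contribute. If node $p$ executes the set $H_p$, we thus have $V\ge\sum_pD(H_p)-2N^2$. By Theorem 4.1,
$$D(H_p)\ge2|H_p|^{2/3}\ge2|H_p|\,(\beta N^3/P)^{-1/3}.$$
It remains to sum over $p$. Lemma 3.2 gives the bound for SYSQ. ∎

**Corollary 4.3.** *A sequential schedule with $Q$ loads executes at most $\frac{3\sqrt3}{4\sqrt2}\,Q\sqrt S$ operations of SQ. Every complete schedule of SQ satisfies*
$$Q\ge\frac{4\sqrt2}{3\sqrt3}\frac{N^3}{\sqrt S}\qquad\text{and}\qquad Q+W\ge\sqrt2\,\frac{N^3}{\sqrt S}.$$
*For SYSQ, the two lower bounds hold with the constants divided by $2\sqrt2$.*

*Proof.* Cut the schedule into segments of $2S$ loads, except for the first, which has $Q_1\le2S$ loads. The first segment starts with an empty memory, so it executes at most $(Q_1/2)^{3/2}\le Q_1\sqrt S/2$ operations. Every other segment executes at most $(3S/2)^{3/2}$. This proves the statements on $Q$.

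For $Q+W$, cut instead after every $S$-th load of an entry of $C$. There are at most $W/S$ cuts. Every segment has $c\le2S$, and the values $a+c$ sum to at most $Q+W$. Theorem 4.1 gives $N^3\le\frac12\sqrt{2S}\,(Q+W)$. Lemma 3.2 gives the bounds for SYSQ. ∎

### 4.2 Streaming schedules

**Theorem 4.4.** *For $0<\varepsilon\le1/2$, every $\varepsilon$-streaming schedule of SQ satisfies*
$$Q\ge\Bigl(\frac{4\sqrt2}3-O(\varepsilon^{1/3})\Bigr)\frac{N^3}{\sqrt S}-O(S\varepsilon^{-2/3}),$$
*with absolute implied constants. The same holds for SYSQ with $2/3$ in place of $4\sqrt2/3$.*

We first bound the work that can be done around an arbitrary resident set. Let $\kappa=3/(4\sqrt2)$.

**Lemma 4.5.** *Let $M$ be a set of $m$ entries of $A$ and $C$. If $D(H)\le X$ and every operation of $H$ has an operand in $M$, then*
$$|H|\le\kappa X\sqrt m+8m\sqrt X.$$

*Proof.* Assume that $H$ is nonempty, and set $\tau=m/\sqrt X$. Call an index *heavy* if it occurs in more than $\tau$ entries of $M$, and *light* otherwise. There are at most $2m/\tau$ heavy indices.

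In each operation, select one operand that belongs to $M$ and call it the *base*. It covers two of the three positions of $(i,k,j)$. The index in the remaining position is the *apex*. We distinguish three cases.

*The base has a light index.* Let $e$ be the other operand that covers the position of this index. The operation is determined by $e$, the role of $e$, that position, and the base. There are at most $X$ choices for $e$, two for its role, two for the position, and $\tau$ for the base. This gives at most $4\tau X=4m\sqrt X$ operations.

*The apex is heavy.* The operation is determined by the base, its role and the apex. This gives at most $m\cdot2\cdot2m/\tau=4m\sqrt X$ operations.

*Both indices of the base are heavy and the apex is light.* Fix the apex $v$, and let $t$ be the number of these operations. Let $U_1,U_2,U_3,U_4$ be the sets of heavy indices $x$ for which $H$ accesses $C_{xv}$, $A_{xv}$, $A_{vx}$ and $C_{vx}$, respectively. Write $u_r=|U_r|$ and $n_v=u_1+u_2+u_3+u_4$. Each of these entries has exactly one light index, so $\sum_vn_v\le X$. The operations have three possible forms:

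| Operation | Base | Condition |
|---|---|---|
| $(x,y,v)$ | $A_{xy}$ | $x\in U_1,\ y\in U_2$ |
| $(x,v,y)$ | $C_{xy}$ | $x\in U_2,\ y\in U_3$ |
| $(v,x,y)$ | $A_{xy}$ | $x\in U_3,\ y\in U_4$ |

Thus $t\le u_1u_2+u_2u_3+u_3u_4$. A base is used at most twice with this apex. If $z$ bases are used twice, then $m\ge t-z$ and $z\le t/2$. Such a base is an entry $A_{xy}$ with $x\in U_1\cap U_3$ and $y\in U_2\cap U_4$. Therefore each of the four products in the expansion of $(u_1+u_3)(u_2+u_4)$ is at least $z$, and
$$\frac{n_v^2}4\ge(u_1+u_3)(u_2+u_4)\ge\max(t+z,\,4z).$$
If $z\le t/3$, then $(t-z)(t+z)\ge\frac89t^2$. If $t/3\le z\le t/2$, then $4z(t-z)\ge\frac89t^2$. In both cases $mn_v^2/4\ge\frac89t^2$, that is, $t\le\kappa n_v\sqrt m$. Summing over $v$ completes the proof. ∎

*Proof of Theorem 4.4.* We prove the bound for SQ for all $\varepsilon\le1$. The bound for SYSQ then follows from Lemma 3.2.

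At any time, at most $\varepsilon S$ entries in fast memory come from short loads. The short loads, together with the operations that use only their entries, therefore form a schedule with memory at most $\varepsilon S$. By Corollary 4.3, there are at most $Q\sqrt{\varepsilon S}$ such operations.

For the other operations, set $\delta=\varepsilon^{1/3}$ and $L=\lceil S/\delta^2\rceil$. Cut the schedule into $J=\lceil Q/L\rceil$ segments of at most $L$ loads. Let $M_s$ be the set of entries that, at some time in segment $s$, are in fast memory because of a long load. Its size is at most $S$ plus the number of long loads in the segment. The average of $|M_s|$ is thus at most $S+\varepsilon L\le(1+2\delta)S$.

Apply Lemma 4.5 in each segment, with $X=L+S\le(1+\delta^2)L$. Its bound is increasing and concave in $m$, so the number of these operations is at most
$$J\Bigl(\kappa(1+\delta^2)L\sqrt{(1+2\delta)S}+8(1+2\delta)S\sqrt{(1+\delta^2)L}\Bigr)\le\bigl(\kappa+O(\delta)\bigr)JL\sqrt S .$$
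Since $JL\le Q+L$, we conclude that $N^3\le(\kappa+O(\delta))(Q+L)\sqrt S$. ∎

### 4.3 Expensive stores

**Theorem 4.6.** *Every sequential schedule of SQ satisfies*
$$Q+6W\ge\frac{2N^3}{\sqrt S}-2S.$$
*Every sequential schedule of SYSQ satisfies $Q+6W\ge N^3/\sqrt{2S}-2S$.*

The GEMM algorithm of [2] and TBS store only $O(N^2)$ entries. Their leading constants are therefore optimal for squaring under the cost $Q+\omega W$, for every fixed $\omega\ge6$.

A single segment can beat the GEMM bound without loading any entry of $C$, so we need to amortize over segments. We show that such a gain uses up *pairs* of entries of $C$, and that each pair is available only once.

#### 4.3.1 Linked pairs

We say that $H$ *links* the ordered pair $(C_{uj},C_{iv})$ if it contains both $(u,v,j)$ and $(i,u,v)$. These two operations use $A_{uv}$ as a left factor and as a right factor. The pair determines both operations. Let $E(H)$ be the number of pairs linked by $H$.

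**Lemma 4.7.** *If $H$ accesses $a$ entries of $A$ and $c>0$ entries of $C$, then*
$$|H|\le\frac{a\sqrt c}2+\frac{E(H)}{\sqrt c}.$$

*Proof.* Let $x_{uv}$ and $y_{uv}$ count the operations of $H$ that have $A_{uv}$ as their left factor and as their right factor, respectively. Then $E(H)=\sum x_{uv}y_{uv}$. Set $\rho=\sqrt c$, and define
$$\psi(z)=1-\frac z2\quad(0\le z\le1),\qquad\psi(z)=\frac1{2z}\quad(z\ge1).$$
This function is convex and decreasing, and $\psi(z)+\psi(1/z)=1$.

Fix $(i,k)$ with $x=x_{ik}>0$. The sum $\sum_jy_{kj}$ counts the operations with middle index $k$. They update distinct entries of $C$, so this sum is at most $c$. The mean of $y_{kj}/\rho$ over the $x$ operations $(i,k,j)\in H$ is thus at most $\rho/x$. By Jensen's inequality,
$$\sum_{j:(i,k,j)\in H}\bigl(\psi(x/\rho)+\psi(y_{kj}/\rho)\bigr)\ge x\bigl(\psi(x/\rho)+\psi(\rho/x)\bigr)=x.$$
Sum over $(i,k)$ and put $\phi(z)=z\psi(z)$. This gives
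$$|H|\le\rho\sum_{A_{uv}\text{ accessed}}\bigl(\phi(x_{uv}/\rho)+\phi(y_{uv}/\rho)\bigr).$$

For $z,z'\in[0,1]$ we have $\phi(z)+\phi(z')-zz'=(z+z')-(z+z')^2/2\le1/2$. Since $\phi$ is constant on $[1,\infty)$, the inequality $\phi(z)+\phi(z')\le1/2+zz'$ holds for all $z,z'\ge0$. Hence $|H|\le\rho a/2+E(H)/\rho$. ∎

#### 4.3.2 Final result

*Proof of Theorem 4.6.* Cut the schedule into $\lceil Q/(2S)\rceil$ segments of at most $2S$ loads. We measure entries and loads in units of $S$, operations in units of $S^{3/2}$, and pairs in units of $S^2$. Consider a segment with $T$ operations, $E$ linked pairs and $\gamma$ loads of entries of $C$. It satisfies $a+c\le3$.

We first claim that
$$T\le1+\tfrac98E.\tag{1}$$
Assume $\rho=\sqrt c>0$, and note that $a\rho/2\le(3\rho-\rho^3)/2\le1$. If $\rho\ge8/9$, the claim follows from Lemma 4.7. Otherwise, combine Lemma 4.7, with weight $9\rho/8$, and the bound $T\le a\rho/2+\rho^3/2$ of Theorem 4.1, with weight $1-9\rho/8$. We obtain
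$$T\le\tfrac32\rho-\tfrac9{16}\rho^4+\tfrac98E .$$
The maximum of $\frac32\rho-\frac9{16}\rho^4$ is $\frac98(2/3)^{1/3}<1$, which proves (1).

At a boundary between segments, let $\Phi$ count the ordered pairs of entries of $C$ in fast memory that no previous segment has linked. Then $0\le\Phi\le1$, and initially $\Phi=0$. Let $\Phi$ and $\Phi'$ be the values before and after our segment.

A pair is linked by at most one segment, because each operation is executed once. The pairs counted by $E$ and by $\Phi'$ are therefore distinct, and none was linked before this segment. All of them consist of entries present during the segment. If the segment starts with $c_0\le1$ entries of $C$, at most $(c_0+\gamma)^2-c_0^2$ of these pairs involve an entry that was absent at its start. Hence
$$E+\Phi'\le\Phi+2\gamma+\gamma^2.\tag{2}$$

We deduce that
$$T+\tfrac98(\Phi'-\Phi)\le1+3\gamma.\tag{3}$$
For $\gamma\le2/3$, this follows from (1), (2) and $\frac98(2+\gamma)\le3$. For $\gamma>2/3$, Theorem 4.1 gives $T\le(3/2)^{3/2}<15/8$, so the left side is less than $3$.

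Summing (3) over all segments and returning to the original units, we get
$$\frac{N^3}{S^{3/2}}\le\frac Q{2S}+1+\frac{3W}S.$$
This is the bound for SQ. Lemma 3.2 gives the bound for SYSQ. ∎

## 5 Communication-Efficient Algorithms

### 5.1 CBS: Cube Block Squaring

Theorem 4.1 is tight for cubes $R\times R\times R$, so we give one cube to each node. We use the following classical fact (see [6, Theorem 3]). For every prime power $q$, a set of $q^2+1$ points has a family of $q^3+q$ subsets of size $q+1$, called *circles*, such that any three distinct points lie in exactly one circle.

Let $q$ be the largest prime with $q^3+q\le P$. By the prime number theorem, $q=(1-o(1))P^{1/3}$. Split $[N]$ into $q^2+1$ groups of nearly equal size, one for each point. Assign each circle to a different node $p$, and let $R_p$ be the union of its groups. Any remaining nodes perform no operation.

> **Algorithm 1: CBS**
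>
> 1. Assign each operation to one node $p$ such that $R_p$ contains its three indices.
> 2. Send each $A_{ij}$ from its owner along a path through all nodes with $i,j\in R_p$.
> 3. On each node, accumulate the assigned operations into local partial sums.
> 4. Add the partial sums of each $C_{ij}$ along a path through the same nodes, ending at its owner.

**Communication cost analysis.** Step 1 is possible because any set of at most three groups lies in a circle. We have
$$|R_p|\le(q+1)\Bigl\lceil\frac N{q^2+1}\Bigr\rceil=(1+o(1))\frac N{P^{1/3}}.$$
For SQ, node $p$ performs at most $|R_p|^3$ operations. Apart from the entries it owns, it lies on at most $2|R_p|^2$ paths. It sends at most one word and receives at most one word on each path. For SYSQ, the two counts are $|R_p|^2(|R_p|+1)/2$ and $|R_p|(|R_p|+1)$. We obtain:

**Theorem 5.1.** *Suppose that each node owns $O(N^2/P)$ entries. In CBS, each node performs at most $1+o(1)$ times the average number of operations. The number of words it sends, and the number it receives, are each at most*
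$$(2+o(1))\frac{N^2}{P^{2/3}}\ \text{ for SQ},\qquad(1+o(1))\frac{N^2}{P^{2/3}}\ \text{ for SYSQ}.$$
*By Corollary 4.2, both constants are optimal among schedules with this work balance.*

### 5.2 From patterns to out-of-core schedules

We now reduce the design of an out-of-core schedule to the design of one finite piece of it.

A *pattern* is a nonempty finite set $F$ of SYSQ operations, each with three distinct indices. A *copy* of $F$ is its image under an injective map of the indices. A set of three indices, or *triple*, carries three operations of SYSQ, one for each choice of $k$. If $F$ has operations on a triple, they form a *part* of $F$. Let $t_r$ be the number of parts of size $r$.

We say that $F$ is *even* if $t_1=t_2$. This condition allows each part of size two to be completed by a part of size one from another copy.

#### 5.2.1 Packing copies of a pattern

We use the following theorem of Pippenger [16], which extends a theorem of Rödl [15].

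> For every $k\ge2$ and $\eta>0$, there is $\delta>0$ with the following property. Consider a $k$-uniform hypergraph with sufficiently many vertices. Suppose that, for some $\Delta>0$, all degrees lie in $[(1-\delta)\Delta,(1+\delta)\Delta]$ and any two vertices share at most $\delta\Delta$ edges. Then some family of disjoint edges covers all but a fraction $\eta$ of the vertices.

**Lemma 5.2.** *Let $F$ be a fixed even pattern with at least two parts. As $n\to\infty$, all but $o(n^3)$ operations of SYSQ on $[n]$ can be partitioned into copies of $F$.*

*Proof.* Let $h$ be the number of indices used by $F$, and let $t=t_2+t_3$. We ignore the $O(n^2)$ operations with a repeated index.

Independently for each triple of $[n]$, we cut its three operations into *pieces*. With probability $t_3/t$, they form a single piece. Otherwise, a uniformly chosen operation forms one piece and the two others form another. Since $t_1=t_2$, a given set of $r$ operations on a triple is a piece with probability
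$$\pi_r=\frac{t_r}{t\binom3r},\qquad r=1,2,3.$$

Call an injection of the indices of $F$ into $[n]$ *admissible* if it maps every part onto a piece. A fixed injection is admissible with probability $\pi=\prod_{r:t_r>0}\pi_r^{t_r}>0$. Define a hypergraph whose vertices are the pieces, with one edge for each admissible injection, made of the images of the parts. Every edge occurs with the same multiplicity, namely the number of automorphisms of $F$. We may therefore count with multiplicity.

Fix a set $Y$ of $r$ operations on a triple, with $t_r>0$, and condition on $Y$ being a piece. The number of injections that map some part onto $Y$ is $t_r\,r!\,(3-r)!\,(n-3)!/(n-h)!$. Each is admissible with conditional probability $\pi/\pi_r$. The expected degree of $Y$ is thus
$$\Delta=6t\pi\,\frac{(n-3)!}{(n-h)!}=\Theta(n^{h-3}),$$
which does not depend on $Y$ or on $r$.

For $j=1,2,3$, there are $O(n^j)$ triples with $j$ indices outside the triple of $Y$. The random choice at such a triple changes the degree of $Y$ by $O(n^{h-3-j})$. The squares of these bounds sum to $\Sigma=O(n^{2h-7})$. By McDiarmid's inequality [17], the degree deviates from $\Delta$ by more than $x$ with probability at most $2e^{-2x^2/\Sigma}$. For $x=n^{-1/4}\Delta$, this is $e^{-\Omega(\sqrt n)}$. A union bound over the $O(n^3)$ sets $Y$ gives a choice of pieces for which all degrees are $(1+o(1))\Delta$.

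Two pieces on the same triple share no edge. Two pieces on different triples involve at least four indices, so they share $O(n^{h-4})=o(\Delta)$ edges. Pippenger's theorem now gives the result. ∎

#### 5.2.2 Tiled version

**Lemma 5.3.** *Let $F$ be a fixed even pattern with at least two parts, which can be executed with memory $s$ and $\ell$ loads. Then there are schedules with memory $S$ such that*
$$Q\le\Bigl(\frac{\ell\sqrt s}{2|F|}+o(1)\Bigr)\frac{N^3}{\sqrt S}\ \text{ for SYSQ},\qquad Q\le\Bigl(\frac{\ell\sqrt{2s}}{|F|}+o(1)\Bigr)\frac{N^3}{\sqrt S}\ \text{ for SQ}.$$

*Proof.* Let $b=\lfloor\sqrt{S/s}\rfloor$, and split $[N]$ into $n=\lceil N/b\rceil$ groups of at most $b$ indices. At the level of tiles, SYSQ is the same kernel on $n$ indices.

Apply Lemma 5.2 and execute each copy of $F$ with tiles in place of entries. This needs memory $sb^2\le S$. There are at most $n^3/(2|F|)$ copies, and each costs at most $\ell b^2$ loads. Execute the $o(n^3)$ remaining tile operations one at a time, with at most $3b^2$ loads each. They fit in memory because $s\ge3$.

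Since $n^3b^2=(1+o(1))N^3\sqrt{s/S}$, we get the bound for SYSQ. For SQ, apply it with memory $\lfloor S/2\rfloor$ and use Lemma 3.2. ∎

### 5.3 TTS: Twin Triangle Squaring

TBS keeps one triangle block of $C$ in memory. Our first pattern keeps triangle blocks of both $A$ and $C$, on the same indices. Let $R$ and $R'$ be disjoint sets with $|R|=w$ and $|R'|=w^2$.

> **Algorithm 2: the TTS pattern**
>
> 1. Load $A_{xy}$ and $C_{xy}$ for all $x<y$ in $R$.
> 2. For each $v\in R'$:
>    - load $A_{xv}$ and $C_{xv}$ for all $x\in R$;
>    - execute the three operations on $\{x,y,v\}$ for all $x<y$ in $R$;
>    - evict the entries with index $v$.
> 3. Evict the two triangles.

**Communication cost analysis.** All parts have size three, so the pattern is even. It has
$$s=w(w+1),\qquad\ell=w(w-1)+2w^3,\qquad|F|=3w^2\binom w2 .$$
Hence $\ell\sqrt s/|F|\to4/3$ as $w\to\infty$.

In the tiled schedule of Lemma 5.3, the loads of Step 2 have lifetime at most $2wb^2\le2S/(w+1)$. All other loads form a fraction $O(1/w)+o(1)$ of the total. Letting $w$ grow slowly enough, we obtain:

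**Theorem 5.4.** *For every fixed $\varepsilon>0$, there are $\varepsilon$-streaming schedules with*
$$Q\le\Bigl(\frac{4\sqrt2}3+o(1)\Bigr)\frac{N^3}{\sqrt S}\ \text{ for SQ},\qquad Q\le\Bigl(\frac23+o(1)\Bigr)\frac{N^3}{\sqrt S}\ \text{ for SYSQ}.$$
*By Theorem 4.4, both constants are optimal among streaming schedules as $\varepsilon\to0$.*

### 5.4 SBS: Sliding Band Squaring

To go below Theorem 4.4, a constant fraction of the loads must have lifetime $\Omega(S)$. Our second pattern renews the whole content of the fast memory continuously.

#### 5.4.1 Algorithm description

We use the indices $[w^2]$. The *length* of an entry with indices $x<z$ is $z-x$. The *band* consists of the off-diagonal entries of $A$ of length at most $4w$ and those of $C$ of length at most $3w$. Let $F_0$ be the set of operations with three distinct indices whose operands all lie in the band.

The two widths differ for the following reason. For an intermediate index $y$, a long entry $A_{xz}$ can serve two operations on $\{x,y,z\}$, whereas $C_{xz}$ can serve only one.

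> **Algorithm 3: the band sweep**
>
> For $y=1,\dots,w^2$:
>
> 1. Load all band entries with indices $y<z$.
> 2. Execute all operations of $F_0$ on triples $x<y<z$.
> 3. Evict all band entries with indices $x<y$.

An entry with indices $x<z$ is in memory from iteration $x$ to iteration $z$. The operands of an operation on $x<y<z$ are therefore all present at iteration $y$, and the sweep is valid.

#### 5.4.2 Communication cost analysis

At most $d+1$ entries of length $d$ of each matrix are present at once. The memory used is thus at most
$$\sum_{d=1}^{4w}(d+1)+\sum_{d=1}^{3w}(d+1)=\frac{25}2w^2+O(w).$$
The sweep performs at most $7w^3$ loads.

Consider a triple $x<y<z$, with gaps $u=y-x$ and $v=z-y$. If $u+v>4w$, it carries no operation of $F_0$. Otherwise its three entries of $A$ are in the band, and it carries one operation for each of the lengths $u$, $v$, $u+v$ that is at most $3w$. Among the pairs with $u+v\le4w$, we have:

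| Size of the part | Condition | Number of pairs $(u,v)$, up to $O(w)$ |
|---|---|---|
| 3 | $u+v\le3w$ | $\frac92w^2$ |
| 2 | $\max(u,v)\le3w<u+v$ | $\frac52w^2$ |
| 1 | $\max(u,v)>3w$ | $w^2$ |

Each pair of gaps occurs for $w^2-O(w)$ values of $x$. Up to $O(w^3)$, the pattern $F_0$ therefore has
$$t_3=\tfrac92w^4,\qquad t_2=\tfrac52w^4,\qquad t_1=w^4 .$$

To make the pattern even, we add $t_2-t_1$ parts of size one, using an ordinary triangle block as in TBS. Take a set $R$ of $5w$ new indices and, after the sweep, load $C_{xy}$ for all $x<y$ in $R$. For successive new indices $k$, load the $5w$ entries $A_{xk}$ with $x\in R$, execute the operations $(\{x,y\},k)$, and evict these entries of $A$. Stop after exactly $t_2-t_1$ operations.

These operations lie on distinct new triples, so the resulting pattern $F$ is even. The added stage uses memory $\frac{25}2w^2+O(w)$ and $\frac3{25}w^2+O(w)$ indices $k$. It performs $\frac35w^3+O(w^2)$ loads. In total,
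$$s\le\frac{25}2w^2+O(w),\qquad\ell\le\frac{38}5w^3+O(w^2),\qquad|F|=3(t_2+t_3)=21w^4+O(w^3).$$
Hence $\ell\sqrt s/|F|\le\frac{38}{21\sqrt2}+O(1/w)$. Applying Lemma 5.3 and letting $w$ grow slowly enough, we obtain:

**Theorem 5.5.** *There are schedules with*
$$Q\le\Bigl(\frac{38}{21}+o(1)\Bigr)\frac{N^3}{\sqrt S}\ \text{ for SQ},\qquad Q\le\Bigl(\frac{19}{21\sqrt2}+o(1)\Bigr)\frac{N^3}{\sqrt S}\ \text{ for SYSQ}.$$

Since $38/21<4\sqrt2/3$, Theorems 4.4 and 5.5 give the following separation.

**Corollary 5.6.** *There is $\varepsilon_0>0$ such that, for large $S$ and $N/\sqrt S$, every $\varepsilon_0$-streaming schedule of SQ or SYSQ performs at least $1.04$ times the minimum number of loads.*

## 6 Conclusion

The reuse of a repeated input is not exhausted by triangle blocks, and it does not require a symmetric matrix. With balanced work and sufficient memory, parallel squaring needs asymptotically two thirds of the communication of GEMM or SYRK. Out of core, symmetric squaring reaches $\frac{21}{19}\sqrt{S/2}$ multiplications per load, above the limit $\sqrt{S/2}$ that holds for SYRK and Cholesky. No streaming schedule reaches this rate, and the gain disappears once a store costs six loads.

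Two sequential questions remain open. For SQ, the optimal constant for loads lies between $4\sqrt2/(3\sqrt3)$ and $38/21$, and we do not expect either end to be exact. The optimal constant for loads plus stores lies between $\sqrt2$ and $2$. We conjecture that it equals $2$, which amounts to replacing the factor $6$ by $1$ in the leading term of Theorem 4.6.

## References

[1] O. Beaumont, L. Eyraud-Dubois, J. Langou, M. Vérité. I/O-optimal algorithms for symmetric linear algebra kernels. *SPAA*, 2022. arXiv:2202.10217.

[2] T. M. Smith, B. Lowery, J. Langou, R. A. van de Geijn. A tight I/O lower bound for matrix multiplication. arXiv:1702.02017.

[3] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse. Brief announcement: Tight memory-independent parallel matrix multiplication communication lower bounds. *SPAA*, 2022.

[4] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse. Parallel memory-independent communication bounds for SYRK. *SPAA*, 2023.

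[5] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, M. Vérité. Communication lower bounds and optimal algorithms for symmetric matrix computations. arXiv:2409.11304.

[6] H. Al Daas, G. Ballard, L. Grigori, S. Kumar, K. Rouse, M. Vérité. Minimizing communication for parallel symmetric tensor times same vector computation. arXiv:2506.15488.

[7] J.-W. Hong, H. T. Kung. I/O complexity: The red-blue pebble game. *STOC*, 1981.

[8] D. Irony, S. Toledo, A. Tiskin. Communication lower bounds for distributed-memory matrix multiplication. *J. Parallel Distrib. Comput.* 64(9), 2004.

[9] G. Ballard, J. Demmel, O. Holtz, O. Schwartz. Minimizing communication in numerical linear algebra. *SIAM J. Matrix Anal. Appl.* 32(3), 2011.

[10] E. Carson, J. Demmel, L. Grigori, N. Knight, P. Koanantakool, O. Schwartz, H. V. Simhadri. Write-avoiding algorithms. *IPDPS*, 2016.

[11] S. Suri, S. Vassilvitskii. Counting triangles and the curse of the last reducer. *WWW*, 2011.

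[12] T.-W. Chao, H.-H. H. Yu. Kruskal–Katona-type problems via the entropy method. *J. Combin. Theory Ser. B*, 2024.

[13] N. Chiba, T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.* 14(1), 1985.

[14] H. T. Kung, C. E. Leiserson. Systolic arrays (for VLSI). *Sparse Matrix Proceedings 1978*, SIAM, 1979.

[15] V. Rödl. On a packing and covering problem. *European J. Combin.* 6(1), 1985.

[16] N. Pippenger, J. Spencer. Asymptotic behavior of the chromatic index for hypergraphs. *J. Combin. Theory Ser. A* 51(1), 1989.

[17] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, Cambridge University Press, 1989.
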